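# The Price of Heterogeneous Sparsity in a Differential Inclusion Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In voxel-based disease prediction, the coefficient map may contain both spatially coherent lesions and "procedural bias" of the opposite sign. Han et al. (2025) proposed a differential inclusion, Heter-ISS, that selects the two together and puts Total Variation with weight $\rho$ on the lesions. We ask how many samples it needs to reach the true sign pattern with no false positive on the way, when the design and the splitting parameter are chosen optimally for a whole class of signals. We consider the linear model on a grid of $p$ voxels in dimension at least two, with bounded noise variance, entries in $\{-1,0,1\}$, and a fixed sparsity bound $s\ge 960$. For each sufficiently small fixed $\rho$, one design with $O(\log p)$ samples handles all pure lesions and all pure biases, but their superpositions require $\Theta(p)$ samples. More generally, for $\rho$ below a constant, every design needs order $\rho^2p+(\rho p)^{2/3}$ samples, even without noise. Standard Gaussian designs attain this bound up to a logarithmic factor, and up to a constant when $\rho\ge(\log p/p)^{1/4}$.

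## 1 INTRODUCTION

Neuroimaging studies of dementia record far more voxels than subjects. Sparse linear models suit such data because a few relevant voxels among $p$ can often be found from order $\log p$ samples (Wainwright, 2009).

Sun et al. (2017) observed that the relevant voxels are of two kinds. Lesions form clusters and have positive coefficients. Procedural bias comes from preprocessing, need not form clusters, and has negative coefficients. Han et al. (2025) accordingly split the coefficient vector in two, with Total Variation (TV) on the lesion part only. The resulting inclusion is called Heter-ISS, and its discretization is called Heter-LBI.

Their Theorem 4.7 concludes that the path has no false positive up to a stopping time and has the true signs at that time. We call this *path consistency*. The rates displayed there are logarithmic in $p$. The theorem assumes an irrepresentable condition, which their Remark 4.2 says holds for a large splitting parameter $\nu$. As stated, however, the hypotheses cannot hold for a nonzero signal (Prop. 4.1). This raises the question of how good any replacement can be.

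We answer it for signals of bounded sparsity by studying the conclusion directly. Our lower bounds place no assumption on the design, so they limit every guarantee that covers all such signals with a common $\nu$, whatever condition on the design it uses.

We make three contributions.

- **A lower bound for all designs.** For $\rho$ below a constant, path consistency for all 960-sparse signals with entries in $\{-1,0,1\}$ requires $n\gtrsim\rho^2p+(\rho p)^{2/3}$. If a second lesion level is allowed, this holds for all $\rho\le1$.
- **A matching construction.** For $\rho$ below a constant, fixed sparsity and bounded noise variance, Gaussian designs with $\nu=\min(\rho,n/p)$ attain the bound up to a logarithmic factor.
- **An exponential separation.** For fixed sparsity, bounded noise variance and a sufficiently small fixed $\rho$, either kind of feature alone needs only $O(\log p)$ samples. The linear cost therefore comes from heterogeneity.

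## 2 RELATED WORKS

**Differential inclusions and variable splitting.** Osher et al. (2016) proved path consistency of the $\ell_1$ inverse scale space under an irrepresentable condition. Huang et al. (2016, 2020) added variable splitting to handle a sparse image $D\beta$. They showed that their irrepresentable constant tends to zero as $\nu\to\infty$ exactly when $\ker X\subseteq\ker D_S$. These papers and Han et al. (2025) are the closest to ours. We use the reduced dynamics of Huang et al. and, in Appx. E, the potential argument of Osher et al. **In contrast** to these conditional guarantees, we determine how many rows a design must have.

**Limits of pattern recovery.** Vaiter et al. (2013) gave a criterion for sign recovery with analysis penalties. The fused Lasso can violate such criteria for orthogonal or independent regressors (Qian and Jia, 2012; Hejný et al., 2024). Kelner et al. (2021) constructed particular designs that defeat every preconditioned Lasso. We borrow two tools: removing symmetric noise when the success probability exceeds $1/2$ (Wainwright, 2009; Graczyk et al., 2023), and the rank bound for near-identity matrices (Welch, 1974; Alon, 2009). **Here** the penalty is fixed, and the obstruction holds for every design.

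## 3 METHODOLOGY

**Problem setup.** Let $G$ be the grid $\{1,\dots,N\}^d$ with $d\ge2$, $N\ge1000$, $p=N^d$ and maximum degree $\Delta=2d$. Let $D$ be its difference matrix and $L=D^\top D$. We observe
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \varepsilon\sim\mathcal N(0,\sigma^2I),\quad\sigma\ge0 .$$
A voxel is a *lesion*, *bias* or *null* voxel when $\beta_i^*$ is positive, negative or zero. Write $\beta^*=\beta^{*,+}-\beta^{*,-}$ for the positive and negative parts. We compare the classes
$$\mathcal B_s^{\rm pure}=\{\pm1_A:1\le|A|\le s\},\qquad \mathcal B_s^{\rm mix}=\{\beta\in\{-1,0,1\}^p:1\le\|\beta\|_0\le s\}.$$

**Notations.** The constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$, unless stated otherwise. So does the small constant $\rho_0\le1/(2\Delta)$. For vectors, $O(\cdot)$ refers to the sup norm. We write $h(A)=\sum_{i\in A}h_i$, and $\partial A$ for the set of edges leaving $A$. The number $\beta_{\min}$ is the smallest nonzero absolute entry of $\beta^*$ and $D\beta^{*,+}$.

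### 3.1 The Heterogeneous Inverse Scale Space

For $\theta=(a,b)\in\mathbb R^{2p}$, put $\tilde X\theta=X(a-b)$ and $\tilde D\theta=(a,\rho Da,b)$. For $\gamma=(\gamma^I,\gamma^D,\gamma^B)$, let
$$\ell(\theta,\gamma)=\frac{\nu}{2n}\|y-\tilde X\theta\|_2^2+\frac12\|\tilde D\theta-\gamma\|_2^2 .$$
Let $f(\gamma)=\|\gamma\|_1$ if $\gamma^I,\gamma^B\ge0$, and $f(\gamma)=+\infty$ otherwise. Heter-ISS is
$$\nabla_\theta\ell=0,\qquad \dot v=\tilde D\theta-\gamma,\qquad v\in\partial f(\gamma),\qquad v(0)=0.\tag{1}$$
This is Eq. (3) of Han et al., with the sign of the bias block reversed and time rescaled by $\nu$. Their theory takes $\rho=1$, and their experiments tune $\rho$.

A solution has right-continuous, locally bounded $(\theta,\gamma)$, and $v$ is the integral of $\dot v$. Dots denote right derivatives. Solutions exist (Han et al., 2025, Prop. 4.6), and our results apply to every solution.

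Heter-LBI starts at zero and iterates
$$\theta_{k+1}=\theta_k-\kappa\alpha\nabla_\theta\ell,\qquad z_{k+1}=z_k-\alpha\nabla_\gamma\ell,\qquad\gamma_{k+1}=\kappa\,\mathrm{prox}_f(z_{k+1}).$$

The target is $\gamma^*=\tilde D(\beta^{*,+},\beta^{*,-})$, with support $S$. Coordinates in $S$ are *true* and the others are *false*.

**Definition 3.1.** A solution is *path consistent* if, for some $T$, $\mathrm{supp}\,\gamma(t)\subseteq S$ for all $t\le T$ and $\mathrm{sign}\,\gamma(T)=\mathrm{sign}\,\gamma^*$. For a class $\mathcal B$, let $n^*(\mathcal B)$ be the least $n$ for which some pair $(X,\nu)$ makes Heter-ISS path consistent with probability above $1/2$ for each $\beta^*\in\mathcal B$.

The time $T$ may depend on both $\beta^*$ and $\varepsilon$.

**Reduced dynamics.** As in Huang et al. (2020), define
$$K=\tfrac\nu n\tilde X^\top\tilde X+\tilde D^\top\tilde D,\qquad\Sigma=I-\tilde DK^{-1}\tilde D^\top,\qquad J=\tfrac\nu n\tilde DK^{-1}\tilde X^\top .$$
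Expanding $\nabla_\theta\ell$ gives, for all $(\theta,\gamma)$,
$$\tilde D\theta-\gamma=\Sigma(\gamma^*-\gamma)+J\varepsilon+\tilde DK^{-1}\nabla_\theta\ell.\tag{2}$$

## 4 THEORETICAL ANALYSIS

Sec. 4.1 explains why $\rho$ must be restricted. Sec. 4.2 states the lower bound, and Sec. 4.3 states the two constructions. All proofs are in the supplement.

### 4.1 A Balance Identity

**Proposition 4.1.** *Every $v(t)$ solving (1), and every $v$ in the range of $\Sigma$, satisfies*
$$v^I+\rho D^\top v^D+v^B=0.\tag{3}$$
*This has two consequences.*

1. *If $\rho>1/d$, some signal in $\mathcal B^{\rm pure}_{2d}$ never has $\mathrm{sign}\,\gamma(t)=\mathrm{sign}\,\gamma^*$, for any $n$, $X$, $\nu$ or $t$.*
2. *Assumptions 4.1 (irrepresentability over the full dual domain) and 4.3 (restricted strong convexity) of Han et al. never hold together when $\beta^*\ne0$.*

### 4.2 A Lower Bound for Every Design

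**Theorem 4.2.** *Let $0<\rho\le\rho_0$, and let $X$, $\nu>0$ and $\sigma\ge0$ be arbitrary. If Heter-ISS is path consistent with probability above $1/2$ for each $\beta^*\in\mathcal B^{\rm mix}_{960}$, then*
$$n\ge c\left(\rho^2p+(\rho p)^{2/3}\right).$$
*The following variants also hold.*

1. ***Other algorithms.*** *The event may instead be path consistency of Heter-LBI at a step with $\|\theta_k\|_2+\|\gamma_k\|_2\le c\rho\kappa$. It may also be that, for some $\lambda>0$, a minimizer of $\ell+\lambda f$ has $\mathrm{sign}\,\gamma=\mathrm{sign}\,\gamma^*$.*
2. ***No splitting.*** *Suppose the event is that, for some $\lambda>0$, a minimizer of $\frac1{2n}\|y-\tilde X\theta\|_2^2+\lambda f(\tilde D\theta)$ has $\mathrm{sign}\,\tilde D\theta=\mathrm{sign}\,\gamma^*$. Then the hypothesis fails for every $n$ and $X$.*
3. ***Larger weights.*** *All these statements hold for $0<\rho\le1$ if the class is enlarged to allow entries in $\{-1,0,1,2\}$.*

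*Remark 4.3.* The data enter $\Sigma$ through a matrix of trace at most $n$. At most voxels, splitting therefore changes the optimality conditions by only $O(n/(\rho p))$, however large $\nu$ is. Yet no Gram matrix satisfies these conditions to accuracy $o(\rho)$ for every way of filling a row next to a lesion with null, bias or lesion voxels. This gives the term $\rho^2p$.

Distant voxels must also disturb a flat lesion by at most $O(n/(\rho p))$, while a rank bound forces a disturbance of order $n^{-1/2}$. This gives the term $(\rho p)^{2/3}$.

### 4.3 Sharpness and Separation

**Theorem 4.4 (Both kinds of features).** *Let $0<\rho\le\rho_0$, $s\ge1$, $\beta_0>0$ and $n_0=(s+\sigma/\beta_0)^2\log p$. Let $X$ have i.i.d. $\mathcal N(0,1)$ entries, independent of $\varepsilon$. Suppose that*
$$n\ge C\left(\rho^2p+(\rho p)^{2/3}n_0^{1/3}+n_0\right),\qquad\nu=\min(\rho,n/p).$$
*Then, with probability at least $1-1/p$, Heter-ISS is path consistent simultaneously for all nonzero $s$-sparse $\beta^*\in\mathbb R^p$ with $\beta_{\min}\ge\beta_0$.*

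This theorem places no restriction on the shape of a lesion, its number of levels, or the position of the bias.

**Theorem 4.5 (One kind at a time).** *For each $s$ there are $\rho_s,C_s>0$, depending only on $s$ and $d$, with the following property. If $0<\rho\le\rho_s$ and*
$$n\ge C_s(\rho^{-2}+\sigma^2\rho^{-6})\log p,$$
*then there are $X$ and $\nu$ such that, with probability at least $1-1/p$, Heter-ISS is path consistent for all $\beta^*\in\mathcal B_s^{\rm pure}$.*

Combining the three theorems gives the main conclusion.

**Corollary 4.6.** *Fix $s\ge960$ and let $\sigma\le1$. With constants depending on $s$ and $d$, the following holds for $0<\rho\le\rho_0$.*

| TV weight | $n^*(\mathcal B_s^{\rm mix})$ |
|---|---|
| $\rho\ge(\log p/p)^{1/4}$ | $\Theta(\rho^2p)$ |
| $\log p/p\le\rho\le(\log p/p)^{1/4}$ | $(\rho p)^{2/3}$, up to a factor $O(\log^{1/3}p)$ |
| $\rho\le\log p/p$ | $O(\log p)$ |

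*In particular, for fixed $\rho\le\min(\rho_0,\rho_s)$ and $p\to\infty$,*
$$n^*(\mathcal B_s^{\rm pure})=O(\log p),\qquad n^*(\mathcal B_s^{\rm mix})=\Theta(p).$$

**Choosing the hyperparameters.** Within $\rho\le\rho_0$, uniform path consistency from $n$ samples forces
$$\rho\lesssim\min\left(\sqrt{n/p},\ n^{3/2}/p\right).$$
Increasing $\nu$ does not relax this requirement. For fixed $s$, $\sigma\le1$ and $n\gtrsim\log p$, the choice $\nu=\min(\rho,n/p)$ reaches this range up to a factor $O(\sqrt{\log p})$.

## 5 CONCLUSIONS

For small TV weights and bounded sparsity, we found the sample complexity of path consistency for Heter-ISS up to a logarithmic factor. At a sufficiently small fixed weight, flat lesions alone and bias alone need logarithmically many samples. Their superpositions need linearly many under every design.

**Limitations and future work.** The lower bound concerns the worst signal in a class, with $\rho$ and $\nu$ fixed before $y$ is seen. It does not rule out accurate prediction, thresholding, or a path that selects a false coordinate and later drops it. The upper bounds concern the continuous path in the linear model. We have not optimized 960, $\rho_0$ or $\rho_s$, and the sharp dependence on a growing $s$ remains open.

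---

# Supplementary Materials

## A SUPPORTING LEMMAS

The relation $v\in\partial f(\gamma)$ means that
$$v^I\le1,\qquad v^B\le1,\qquad|v^D|\le1,\tag{4}$$
and that $v_k=\mathrm{sign}\,\gamma_k$ whenever $\gamma_k\ne0$. Together, (3) and (4) imply $v^I,v^B\ge-\bar h$, where $\bar h:=1+\rho\Delta$.

*Proof of Prop. 4.1.* Adding the two blocks of $\nabla_\theta\ell=0$ and integrating gives (3) along (1). Next, $\Sigma\tilde D=J\tilde X$ annihilates every pair $(x,x)$. Since $\Sigma$ is symmetric, its range is orthogonal to every $\tilde D(x,x)$, which is (3).

For item 1, let $\beta^*$ be the indicator of the $2d$ neighbours of an interior voxel $j$. Correct signs would give $(D^\top v^D)_j=-2d$. Then (3) would give $0\le2-2d\rho<0$.

For item 2, restricted strong convexity makes $\Sigma_{SS}$ invertible. By a Schur complement, the irrepresentable condition implies that $v=\Sigma_{\cdot S}\Sigma_{SS}^{-1}v_S$ satisfies (4) whenever $v_S$ does. All entries of $v$ are then at least $-\bar h$. But (4) allows a voxel entry of $v_S$ to be arbitrarily negative. □

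A *$\delta$-certificate* for $\beta^*$ is a vector $v=\Sigma g$, with $\mathrm{supp}\,g\subseteq S$, at sup distance at most $\delta$ from $\partial f(\gamma^*)$.

**Lemma A.1.** *Let $\beta^*\neq0$. Suppose the main event of Theorem 4.2, or an event in its item 1, has probability above $1/2$. Then $\beta^*$ has a $\delta$-certificate, with $\delta=c\rho$ for Heter-LBI and $\delta=0$ otherwise.*

*Proof.* On the event, there are $t>0$ and $g$ supported on $S$ such that $\Sigma g+tJ\varepsilon$ is within $\delta$ of $\partial f(\gamma^*)$. For Heter-ISS, this follows by integrating (2). For the minimizer, divide (2) by $\lambda$. For Heter-LBI, summing (2) gives
$$z_k=\Sigma g+k\alpha J\varepsilon-\tilde DK^{-1}\theta_k/\kappa .$$
Here $z_k-\gamma_k/\kappa\in\partial f(\gamma^*)$, and $\|\tilde DK^{-1}\|_2\le1$ because $K\succeq\tilde D^\top\tilde D\succeq I$.

By symmetry of the noise, the event contains a pair $\pm\varepsilon$. A convex combination of the two resulting vectors cancels the noise term, and it stays within $\delta$ of the convex set $\partial f(\gamma^*)$. □

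We next remove the splitting. Let $\mathcal M(\beta^*)$ be the space of vectors $u$ supported on $\mathrm{supp}\,\beta^*$ such that $u_i=u_j$ whenever $i\sim j$ and $\beta_i^*=\beta_j^*>0$. Let $\mathcal H(\beta^*)$ be the set of vectors $h$ satisfying:

- $h=1+\rho D^\top z$ on lesion voxels, for some $z\in\partial\|\cdot\|_1(D\beta^{*,+})$;
- $h=-1$ on bias voxels;
- $-1\le h\le\bar h$ on null voxels.

In particular, $\|h\|_\infty\le\bar h$. A matrix $\Omega\succeq0$ *$\tau$-fits* $\beta^*$ on a voxel set $V_0$ if there are $u\in\mathcal M(\beta^*)$ and $h\in\mathcal H(\beta^*)$ such that $\hat h:=\Omega u$ satisfies $|\hat h-h|\le\tau$ on $V_0$.

A *window* is a $2\times480$ rectangle of voxels of degree $\Delta$. The grid contains at least $cp$ disjoint windows.

**Lemma A.2.** *Let $\rho\le1$. For every $X$ and $\nu$, there are a matrix $\Omega\succeq0$ of rank at most $n$ and a union $V_0$ of at least $cp$ disjoint windows with the following property. If a 960-sparse signal supported in $V_0$ has a $\delta$-certificate with $\delta\le1$, then $\Omega$ $\tau$-fits it on $V_0$, where*
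$$\tau=C\left(\frac n{\rho p}+\delta\right).$$

*Proof.* Let $P$ be the orthogonal projector onto the range of $\tilde D$, and put
$$\Gamma=\Sigma-(I-P)=\tilde D\big[(\tilde D^\top\tilde D)^{-1}-K^{-1}\big]\tilde D^\top .$$
Then $0\preceq\Gamma\preceq I$ and $\mathrm{rank}\,\Gamma\le n$, so $\mathrm{tr}\,\Gamma\le n$.

Fix a family of at least $cp$ disjoint windows. Each voxel or edge coordinate touches at most two of them. Hence, for at least half of the windows, every coordinate $k$ touching the window has $\Gamma_{kk}\le Cn/p$. Let $V_0$ be the union of these windows. Let $\Omega=\Gamma_{BB}$ be the block of $\Gamma$ on the bias coordinates.

Let $v=\Sigma g$ be a certificate. By (3) and (4), $\|v\|_\infty\le C$. The vector $-v^B=v^I+\rho D^\top v^D$ is within $C\delta$ of $\mathcal H(\beta^*)$.

By the definition of $\Sigma$, we can write $g-v=\tilde D(a,b)$. Since $g$ vanishes off $S$, we have $|a_i|\le C$ outside the lesion and $|(Da)_e|\le C/\rho$ on false edges. On each connected component of a positive level set of $\beta^*$, let $a^0$ be constant and equal to one value of $a$ there. Set $a^0=0$ elsewhere. Then $\|a-a^0\|_\infty\le C/\rho$.

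The vector
$$\zeta:=g-\tilde D(a^0,g^B)=\big(v^I+a-a^0,\ v^D+\rho D(a-a^0),\ 0\big)$$
is supported on $S$, so $\|\zeta\|_1\le C/\rho$. Put $u=a^0-g^B\in\mathcal M(\beta^*)$. The bias rows of $I-P$ vanish, and $\Gamma\tilde D=\Sigma\tilde D$ annihilates $(a^0,a^0)$. Therefore
$$-v^B=-(\Gamma g)^B=\Omega u-(\Gamma\zeta)^B .$$
Since $|\Gamma_{kl}|\le\sqrt{\Gamma_{kk}\Gamma_{ll}}$, the last term is $O(n/(\rho p))$ on $V_0$. □

We will also use the following fact. Given a subspace $\mathcal M$ and a vector $w$, projecting $\Omega^{1/2}w$ onto $\Omega^{1/2}\mathcal M$ gives a vector $\phi\in\mathcal M$ with
$$\langle w,\Omega u\rangle=\langle\phi,\Omega u\rangle\qquad\text{for all }u\in\mathcal M.\tag{5}$$

## B PROOF OF THEOREM 4.2

The first lemma shows that a null voxel cannot imitate a bias voxel.

**Lemma B.1.** *Let $\tau\le\rho\le\rho_0$. Suppose $\Omega\succeq0$ $\tau$-fits, on a window $\Lambda$, every nonzero $\{-1,0,1\}$-valued signal supported in $\Lambda$. For any such signal with 240 lesion voxels and at most 80 bias voxels, $\hat h_j\ge-1/2$ at every null voxel $j\in\Lambda$.*

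*Proof.* Restrict all vectors and $\Omega$ to $\Lambda$. Every fit has $\hat h=\beta^*+O(\rho)$ on the support of $\beta^*$. Apply this to the signals $1_\Lambda$ and $1_\Lambda-2e_j$, $j\in\Lambda$. Their vectors $\hat h$ span $\mathbb R^\Lambda$ when $\rho_0$ is small. So the restricted matrix has an inverse $\Theta\succ0$, and $u=\Theta\hat h$ in every fit.

Let $e=\{i,i'\}$ be an edge of $\Lambda$ and put $d_e=e_i-e_{i'}$. The signals $1_\Lambda$ and $1_\Lambda-2e_j$ with $j\notin e$ all have $u_i=u_{i'}$. Thus $\Theta d_e$ is orthogonal to their vectors $\hat h$. These vectors are an $O(\rho)$ perturbation of a basis of $d_e^\perp$. Hence
$$\Theta d_e=\lambda_e\,(d_e+O(\rho)),$$
and $\lambda_e>0$ because $\Theta\succ0$. If $e$ and $e'$ share an endpoint, symmetry of $\Theta$ gives $\lambda_e/\lambda_{e'}=1+O(\rho)$. Summing along paths, we obtain one $\lambda>0$ such that every fit satisfies
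$$u_i-u_j=\lambda\big(\hat h_i-\hat h_j+O(\rho)\big),\qquad i,j\in\Lambda.\tag{6}$$

Now take the signal in the statement, and suppose a null voxel has $\hat h_j=h_0<-1/2$. By (6), all null voxels have $\hat h=h_0+O(\rho)$. There are at least 640 of them, so
$$\hat h(\Lambda)\le240-320+O(\rho)<0 .$$
The fit of $1_\Lambda$ has $u'=t1_\Lambda$ and $\Omega u'=1_\Lambda+O(\rho)$, so $t>0$. Hence $\langle u',\Omega u\rangle=t\hat h(\Lambda)<0$. On the other hand, with $r\le80$ bias voxels, (6) gives
$$\langle u,\Omega u'\rangle=\lambda\big(240(1-h_0)-r(1+h_0)+O(\rho)\big)>0 .$$
This contradicts the symmetry of $\Omega$. □

**Lemma B.2.** *Let $\rho\le\rho_0$. If $\Omega\succeq0$ $\tau$-fits, on a window, every nonzero $\{-1,0,1\}$-valued signal supported there, then $\tau\ge c\rho$. The same holds for $\rho\le1$ with values in $\{-1,0,1,2\}$.*

*Proof.* Suppose $\tau<c\rho$ for a small $c$. Take a $2\times160$ rectangle $A$ in the window and divide it as follows.

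```
 Y Y ... Y U U ... U
 Z Z ... Z U U ... U        |Y| = |Z| = 80,   |U| = 160
```

Let $h^A$ and $\hat h^A$ come from the fit of $1_A$. Name the two rows so that $h^A(Z)\le h^A(Y)$. With $m=80(1+\rho(\Delta-3))$, counting edges gives
$$f_Z:=|Z|+\rho(|\partial Z|-1)=m+81\rho,\qquad f_U:=|U|+\rho(|\partial U|-1)=2m+3\rho .$$
Note that $f_U\ge f_Z$. Put $F=f_Z+f_U$ and $w=(f_U1_Z-f_Z1_U)/F$.

*Step 1: $Y$ belongs to the lesion.* Two edges join $Y\cup Z$ to $U$. So $h^A(Y\cup Z)$ and $h^A(U)$ both lie in $[2m,2m+4\rho]$. It follows that $h^A(Z)-f_Z\le-79\rho$ and $h^A(U)-f_U\ge-3\rho$. Therefore
$$\langle w,h^A\rangle=\frac{f_U}F\big(h^A(Z)-f_Z\big)-\frac{f_Z}F\big(h^A(U)-f_U\big)\le-38\rho.\tag{7}$$

*Step 2: $Y$ carries bias.* For a set $\omega\subseteq Y$ with no two adjacent voxels, consider
$$\beta^\omega=1_{Z\cup U}-1_{Y\setminus\omega}\qquad\text{or}\qquad\beta^\omega=2\cdot1_{Z\cup U}+1_\omega-1_{Y\setminus\omega},$$
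in the first and second case of the lemma respectively. One edge joins $Z$ to $U$, and every other edge leaving either set is a downward jump. So for some $|x|\le1$,
$$h^\omega(Z)=f_Z+\rho x,\qquad h^\omega(U)=f_U-\rho x,\qquad\langle w,h^\omega\rangle=\rho x.\tag{8}$$
Moreover,
$$1+\hat h_j^\omega\ge\bar h/3\qquad(j\in\omega).\tag{9}$$
In the first case, this follows from Lemma B.1 and $\bar h\le3/2$. In the second, $j$ has at most two higher neighbours and the rest are lower. Thus $1+h_j^\omega\ge2+\rho(\Delta-4)\ge\bar h/3+1/3$.

*Step 3: interpolation.* The space $\mathcal M=\mathrm{span}(1_{Z\cup U},e_j:j\in Y)$ contains $\mathcal M(1_A)$ and every $\mathcal M(\beta^\omega)$. Take $\phi$ from (5) and write
$$\phi=\phi_0\,1_{Z\cup U}/F+\sum_{j\in Y}\phi_je_j,\qquad\Phi=|\phi_0|+\sum_{j\in Y}|\phi_j| .$$
By (5) and (8),
$$\Big|\phi_0-\sum_{j\in Y}\phi_j+\sum_{j\in\omega}\phi_j(1+\hat h_j^\omega)\Big|\le E:=\rho+C\tau(1+\Phi).$$
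Comparing with $\omega=\emptyset$ shows that the sum over $\omega$ has absolute value at most $2E$.

Split $Y$ into four sets according to parity along the row and the sign of $\phi_j$, and take each in turn as $\omega$. By (9), each set has $\sum|\phi_j|\le6E/\bar h$. Hence
$$\bar h\sum_{j\in Y}|\phi_j|\le24E,\qquad|\phi_0|\le E+\Big|\sum_{j\in Y}\phi_j\Big|\le13E .$$
So $\Phi\le37E$. Since $\tau$ is small, this gives $\Phi\le C$ and $E\le\rho+C\tau$.

Finally, $|h^A(Z\cup U)|\le F$ and $\|h^A\|_\infty\le\bar h$. Applying (5) to the fit of $1_A$ gives
$$|\langle w,h^A\rangle|\le|\langle\phi,\hat h^A\rangle|+C\tau\le37\rho+C\tau .$$
This contradicts (7) when $c$ is small. □

*Proof of Theorem 4.2.* Take $\Omega$, $V_0$ and $\tau$ from Lemmas A.1 and A.2. Lemma B.2 gives $\tau\ge c\rho$. If the constant in item 1 is small enough, the term in $\delta$ is at most $\tau/2$. Hence
$$c\rho\le\tau\le\frac{Cn}{\rho p},\tag{10}$$
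which proves $n\ge c\rho^2p$.

For the second term, we may assume that $\rho p\ge1$ and that $\tau$ is below a small constant. Otherwise $n\ge1$ or (10) already gives the claim.

Choose $r\ge cp$ edges $\{i_k,i_k'\}$ in $V_0$, disjoint and with no adjacency between different pairs. Put $d_k=e_{i_k}-e_{i_k'}$. Let $\hat h^l$ come from the fit of the signal $d_l$, and set $M_{kl}=\langle d_k,\hat h^l\rangle$. Then $\mathrm{rank}\,M\le\mathrm{rank}\,\Omega\le n$ and $1\le M_{ll}\le C$.

Fix $k\ne l$. Apply (5) to $w=d_k$ and $\mathcal M=\mathrm{span}(e_{i_k}+e_{i_k'},e_{i_l},e_{i_l'})$. Consider the three signals equal to $(1,1)$ on pair $k$, to $(1,-1)$, $(-1,1)$ or $(-1,-1)$ on pair $l$, and to zero elsewhere. Each has $|\langle d_k,h\rangle|\le2\rho$. The inner products of their vectors $h$ with the basis of $\mathcal M$ are the rows of
$$\begin{pmatrix}2(\bar h-\rho)&\bar h&-1\\2(\bar h-\rho)&-1&\bar h\\2(\bar h-\rho)&-1&-1\end{pmatrix}.$$
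This matrix has a bounded inverse, and so does its $O(\tau)$ perturbation. Thus $\phi=O(\rho+\tau)=O(\tau)$. Since $\mathcal M(d_l)\subseteq\mathcal M$ and $\hat h^l$ is bounded on $V_0$, (5) gives $M_{kl}=\langle\phi,\hat h^l\rangle=O(\tau)$.

By Cauchy–Schwarz applied to the singular values,
$$n\ge\mathrm{rank}\,M\ge\frac{(\mathrm{tr}\,M)^2}{\|M\|_F^2}\ge c\min(p,\tau^{-2}).$$
With (10), either $n\ge cp$ or $n^3\ge c\rho^2p^2$. Both imply $n\ge c(\rho p)^{2/3}$. This proves the main statement and item 1.

For item 2, the optimality conditions on the event give $X^\top Xu+tX^\top\varepsilon\in\mathcal H(\beta^*)$ for some $u\in\mathcal M(\beta^*)$ and $t>0$. Cancelling the noise as in Lemma A.1 shows that $X^\top X$ fits every signal of the class with $\tau=0$. This contradicts Lemma B.2.

Item 3 follows by using the second case of Lemma B.2 throughout. □

## C DYNAMICS BEFORE THE FIRST FALSE POSITIVE

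From now on $\rho\le\rho_0$, so $\|v\|_\infty\le2$. Let $W=(I+\rho^2L)^{-1}$. This matrix is symmetric, has non-negative entries, and has row sums one. Also $\|I-W\|_{\infty\to\infty}\le2\Delta\rho^2$. Define
$$R=\Big(\frac n\nu I+X(I+W)X^\top\Big)^{-1},\qquad Q=X^\top RX,\qquad\xi=X^\top R\varepsilon .$$
Since $\|R\|_2\le\nu/n$, a Gaussian tail bound shows the following. If all columns of $X$ have norm $O(\sqrt n)$, then with probability at least $1-p^{-2}$,
$$\|\xi\|_\infty\le C\nu\sigma\sqrt{\log p/n}.\tag{11}$$

Along (1), put
$$h=-v^B,\qquad u=\int_0^t(\beta^*-\gamma^I+\gamma^B),\qquad\psi=\int_0^t(\rho D\gamma^I-\gamma^D).$$
The equation $\nabla_\theta\ell=0$ gives
$$\dot h=\tfrac\nu nX^\top(y-X(a-b)),\qquad b=\gamma^B-\dot h,\qquad a=\gamma^I+W(\dot h-\rho D^\top\dot\psi).$$
Substituting the last two identities into the first and using (1), we obtain
$$\dot h=Q(\dot u+\rho WD^\top\dot\psi)+\xi,\qquad\dot v^I=W(\dot h-\rho D^\top\dot\psi),\qquad\dot v^D=\dot\psi+\rho D\dot v^I.\tag{12}$$
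In particular, $v^D=\psi+O(\rho)$, so $\psi$ is bounded.

Let $t_1$ be the first time at which a false coordinate attains equality in (4). There is no false positive before $t_1$.

**Lemma C.1.** *Suppose that*
$$Q=q(I+E_1+E_2),\qquad0<q\le1,\quad\|E_1\|_{\infty\to\infty}\le2\Delta\rho,\quad\max_{i,j}|(E_2)_{ij}|\le\mu.\tag{13}$$
*Let $\beta^*$ be $s$-sparse, and suppose $\eta:=\rho+s\mu+\bar t\|\xi\|_\infty\le c$. Then, for $t\le\min(t_1,\bar t)$,*
$$qu_i(t)=\mathrm{sign}(\beta_i^*)\min(qt|\beta_i^*|,1)+O(\eta).\tag{14}$$
*At these times, a false coordinate can attain equality in (4) only if it is an edge between two lesion voxels.*

*Proof.* The vector $u$ is supported on $\mathrm{supp}\,\beta^*$, and $\psi$ is supported on edges touching the lesion. So $WD^\top\psi$ has sup norm $O(1)$ and $\ell_1$ norm $O(s)$. Integrating (12) gives $h=qu+O(\eta q\|u\|_\infty+\eta)$. Since $h$ is bounded, so is $qu$. With (3), this gives
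$$v^I=qu+O(\eta),\qquad v^B=-qu+O(\eta).\tag{15}$$

At a lesion voxel, $u_i\le t\beta_i^*$, and $qu_i\le1+C\eta$ by (15). If $v_i^I$ has never equalled one, then $u_i=t\beta_i^*$. Otherwise $qu_i\ge1-C\eta$ at the last time it equalled one, and $u_i$ has increased since. This proves (14) at lesion voxels. Bias voxels are symmetric, and $u_i=0$ at null voxels.

By (14) and (15), all false voxel coordinates are at most $C\eta$. An edge with no lesion endpoint has $\psi_e=0$, so $v_e^D=O(\rho)$. An edge with exactly one lesion endpoint is true. □

We also use two consequences of right continuity. If $\gamma_k(t)\ne0$, then $\dot v_k(t)=0$. If $v_k(t)=1$, then $\dot v_k(t)\le0$.

## D PROOF OF THEOREM 4.4

**Lemma D.1.** *Let $X$ be standard Gaussian, $n\ge\log p$ and $\nu\le\min(1,n/p)$. With probability at least $1-1/p$, both (11) and (13) hold, with $\nu/5\le q\le\nu$ and $\mu=C\sqrt{\log p/n}$.*

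*Proof.* Put $T=I+W$. Then $\|T\|_2\le2$, $\|Q\|_2\le1$, and
$$dQ=(I-QT)\,dX^\top RX+X^\top R\,dX\,(I-TQ).$$
So $\|\nabla Q_{ij}\|_F\le3(\nu/n)(\|X_i\|_2+\|X_j\|_2)$, where $X_i$ is the $i$-th column.

The Maurey–Pisier inequality (Pisier, 1986) states that a smooth function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\big\|\|\nabla F\|_2\big\|_{L^r}$ for $r\ge2$. Hence
$$\|Q_{ij}-\mathbb EQ_{ij}\|_{L^r}\le C\nu\sqrt{r/n},\qquad2\le r\le4\log p.\tag{16}$$
Take $r=4\log p$ and apply Markov's inequality and a union bound. With probability at least $1-p^{-2}$, all entries of $Q-\mathbb EQ$ are $O(\nu\sqrt{\log p/n})$.

Gaussian integration by parts gives
$$\mathbb EQ=\mathbb E\big[\mathrm{tr}R\,(I-TQ)\big]-T\,\mathbb E\big[X^\top R^2X\big].$$
Let $m=\mathbb E\,\mathrm{tr}R$. We have $\mathrm{tr}R\le\nu$, and Jensen's inequality gives $m\ge n/(n/\nu+2p)\ge\nu/3$. The entries of $\mathbb E[X^\top R^2X]$ are at most $\nu^2/n$ in absolute value. Using (16) with $r=2$ and $\|T\|_{\infty\to\infty}=2$, all entries of $(I+mT)\mathbb EQ-mI$ are $O(\nu/\sqrt n)$.

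Put $q=m/(1+2m)\in[\nu/5,\nu]$. Then $I+mT=(1+2m)(I-q(I-W))$. A Neumann series gives $m(I+mT)^{-1}=q(I+E_1)$ with $\|E_1\|_{\infty\to\infty}\le4\Delta\rho^2$. This proves (13).

Finally, all columns have norm $O(\sqrt n)$ with probability at least $1-p^{-2}$, so (11) applies. □

*Proof of Theorem 4.4.* Work on the event of Lemma D.1, which does not depend on $\beta^*$. Put $\bar t=192/(q\beta_0)$. Then $\eta\le\rho+C\sqrt{n_0/n}$ and $q/\rho\ge\frac15\min(1,n/(\rho p))$. The assumptions therefore give
$$\eta\le c,\qquad\rho^2\le\rho\eta\le cq,\qquad q\le\rho,\tag{17}$$
where $c$ can be made as small as needed by the choice of $\rho_0$ and of $C$ in the theorem.

*No false positive.* A false edge $e=\{i,i'\}$ inside the lesion has $\beta_i^*=\beta_{i'}^*$. For $t\le\min(t_1,\bar t)$, (14) gives
$$|\psi_e|=\rho|u_i-u_{i'}|\le C\rho\eta/q .$$
Thus $|v_e^D|\le1/2$. By Lemma C.1, $t_1>\bar t$.

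*Velocities.* Orient the true edges so that $\gamma^*_k>0$ for all $k\in S$. Fix $t\le\bar t$ and put
$$x_0=\|\dot u\|_\infty,\qquad x=\max(x_0,\ \|\dot\psi\|_\infty/\rho,\ \beta_0).$$
By (12) and (13), $\dot h=q\dot u+O(q\eta x)$, $\dot v^I=q\dot u+O(q\eta x+\rho^2x)$ and $\dot v^D=\dot\psi+O(\rho qx)$.

For $k\in S$, define a residual $r_k$, a rate $q_k$ and a priority $\pi_k$ as follows.

- For a voxel coordinate, $r_k=\gamma_k^*-\gamma_k$, $q_k=q$ and $\pi_k=8\gamma_k^*$.
- For an edge, $r_k=\dot\psi_k/\rho$, $q_k=\rho$ and $\pi_k=\gamma_k^*/\rho$.

All priorities are at least $\beta_0$. By (17),
$$|\dot v_k/q_k-r_k|\le x/64.\tag{18}$$
Since $\|\gamma^I-\beta^{*,+}\|_\infty\le x_0$, true edges satisfy $|r_k-(\pi_k-\gamma_k/\rho)|\le2x_0$. False edges satisfy $|\dot\psi_e|/\rho\le2x_0$.

Call $k\in S$ *saturated* if $v_k=1$. Let $\Pi$ be the maximum of $\beta_0$ and the priorities of the unsaturated true coordinates. There are three cases.

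- If $\gamma_k\ne0$, then $\dot v_k=0$, so $|r_k|\le x/64$.
- If $\gamma_k=0$ and $k$ is saturated, then $\dot v_k\le0$, so $r_k\le x/64$.
- If $\gamma_k=0$ and $k$ is unsaturated, then $r_k\le\Pi/8$ for a voxel and $r_k\le\Pi+2x_0$ for an edge.

When $\gamma_k=0$, we also have $r_k>0$ for a voxel and $r_k\ge-2x_0$ for an edge. Hence $x_0\le\max(\Pi/8,x/64)$ and $x\le\max(\Pi+2x_0,x/64)$. It follows that $x\le2\Pi$ and $x_0\le\Pi/8$.

If $\pi_k\ge\Pi/2$ and $\gamma_k\le0$, then $r_k\ge\Pi/16$. By (18),
$$\pi_k\ge\Pi/2\quad\Longrightarrow\quad\gamma_k>0\ \text{ or }\ \dot v_k\ge q\Pi/32.\tag{19}$$

*Sign consistency.* Let $P_j=2^j\beta_0$ for $j\ge0$. Suppose that, from some time until $\bar t$, all coordinates with $\pi_k\ge P_{j+1}$ are saturated. For large $j$ this holds vacuously from time zero.

During that period $\Pi\le P_{j+1}$, so (19) applies to every $k$ with $\pi_k\ge P_j$. Each such $v_k$ is non-decreasing, and it rises at speed at least $qP_j/32$ while unsaturated. Since $v_k\ge-2$, it saturates within a further time $96/(qP_j)$ and stays saturated.

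These times sum to at most $\bar t$. So every true coordinate is saturated at $\bar t$, and $\Pi=\beta_0$ there. A saturated coordinate has $\dot v_k\le0$. Thus (19) gives $\gamma_k(\bar t)>0$ for all $k\in S$. □

## E PROOF OF THEOREM 4.5

*The design.* Draw the rows of $X$ independently from $\mathcal N(0,I+\rho L)$. By Bernstein's inequality and a union bound, some realization has all entries of $X^\top X/n-(I+\rho L)$ of size $O(\sqrt{\log p/n})$. Fix such a realization.

As $\nu\downarrow0$, $Q/\nu\to X^\top X/n$. So for small $\nu$, (13) holds with $q=\nu$, $E_1=\rho L$ and $\mu=C\sqrt{\log p/n}$.

Put $\bar t=33s/(\nu\rho^2)$ and $\delta=c_s\rho$, where $c_s$ is a small constant depending on $s$ and $d$. Take $\nu\le\delta\rho/s$. On the event (11), the sample size assumption gives $s\mu+\bar t\|\xi\|_\infty\le\delta$, so Lemma C.1 applies.

*No false positive.* For $\beta^*=-1_A$, Lemma C.1 gives $t_1>\bar t$ directly. Now let $\beta^*=1_A$ and $t\le\min(t_1,\bar t)$. Fix a connected component $A'$ of $A$. For $i\in A'$, let $k_i$ be the number of neighbours of $i$ outside $A$. Put $\chi_i=\rho\int_0^t\gamma_i^I=\rho(t-u_i)$, which is non-decreasing in $t$.

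Write $v_{ij}$ for the edge variable oriented from $i$ to $j$. Then
$$v_{ii'}=\chi_i-\chi_{i'}+O(\rho)\quad(i'\in A'),\qquad v_{ij}\ge\min(\chi_i,1)-C\rho\quad(j\notin A).\tag{20}$$
The first relation is $v^D=\psi+O(\rho)$. For the second, start from the last time at which $v_{ij}=1$, or from time zero if there is none. Since then $\gamma_{ij}\le0$, so $\psi_{ij}$ has grown at least as much as $\chi_i$.

The first relation shows that $\nu u$ equals some constant $\tau'$ on $A'$, up to $O(\nu s/\rho)=O(\delta)$. Integrating (12) then gives $h_i=\tau'(1+\rho k_i)+O(\delta)$ on $A'$. By (3) and (4), $h(A')\le\sum_{i\in A'}(1+\rho k_i)$. Hence $\tau'\le1+C\delta$ and $h_i\le1+\rho k_i+C\delta$.

At any time when $v_i^I=1$, this bound, (3) and (20) give
$$\sum_{i'\in A',\ i'\sim i}(\chi_i-\chi_{i'})\le k_i(1-\chi_i)_++\vartheta,\qquad\vartheta=C(\rho+c_s).\tag{21}$$
In fact (21) holds for every $t\le\min(t_1,\bar t)$. It is trivial when $\chi_i=0$. Otherwise, since the last time at which $v_i^I=1$, the value $\chi_i$ has been constant and the neighbouring values have not decreased.

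Let $m=\max(1,\max_{A'}\chi)$ and $w=m-\chi\ge0$. By (21), $w_{i'}\le\Delta w_i+\vartheta$ for adjacent $i,i'\in A'$.

- If $m>1$, then $w$ vanishes somewhere, so $w\le\Delta^s\vartheta$ on $A'$.
- If $m=1$, then $w\le1$, so $|w_{i'}-w_i|\le1-1/\Delta+\vartheta$.

For small $\rho_s$ and $c_s$, (20) gives $|v_{ii'}|<1$ in both cases. By Lemma C.1, $t_1>\bar t$.

*Sign consistency.* For $g$ supported on $S$,
$$\nu^{-1}\langle g,\Sigma g\rangle=\min_\theta\Big\{\tfrac1n\|\tilde X\theta\|_2^2+\tfrac1\nu\|\tilde D\theta-g\|_2^2\Big\}.$$
This quantity increases as $\nu\downarrow0$. Its limit is $+\infty$ unless $g=\tilde D\theta$ for some $\theta=(a,b)$. In that case $a$ and $b$ have disjoint supports inside $A$, and the limit is
$$\tfrac1n\|X(a-b)\|_2^2\ge\tfrac12\|\theta\|_2^2\ge\tfrac14\|g\|_2^2 .$$
By compactness of the unit sphere, we may choose $\nu$ so small that $\Sigma_{SS}\succeq(\nu/8)I$ for all the finitely many supports $S$ in the class. This choice does not depend on the noise.

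Put $g=\gamma^*-\gamma(t)$. Since $\langle\gamma,\dot v\rangle=0$, (2) gives
$$\frac{d}{dt}\langle\gamma^*,v\rangle=\langle g,\Sigma g\rangle+\langle g,J\varepsilon\rangle .$$
Evaluating (2) and (12) at $\gamma=\gamma^*$ shows that $J\varepsilon=(W\xi,\rho DW\xi,-\xi)$. Thus $\|(J\varepsilon)_S\|_2\le\sqrt{|S|}\,\delta/\bar t\le\nu\rho/16$.

Whenever $t\le\bar t$ and $\mathrm{sign}\,\gamma(t)\ne\mathrm{sign}\,\gamma^*$, we have $\|g\|_2\ge\rho$. The derivative above is then at least $\nu\rho^2/16$. If this held throughout $[0,\bar t]$, we would get $\langle\gamma^*,v(\bar t)\rangle>2s$. But (4) gives $\langle\gamma^*,v\rangle\le\|\gamma^*\|_1\le2s$. So the signs agree at some time $T\le\bar t<t_1$. □
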